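# The Optimal Size-Free Competitive Ratio for Maximum Margin Planning under Hamming Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When no cost function explains a teacher exactly, Maximum Margin Planning (MMP) offers a competitive ratio inversely proportional to the margin. We determine how far this ratio can be improved by a guarantee that does not depend on the size of the planning problem. Let features have norm at most 1, and let the loss be the fraction of steps off the teacher's path. We compare a randomized learner with the loss-augmented plans of the best weight vector of norm at most $B\ge1$.

A ratio $\rho$ is attainable with sublinear, size-independent regret if and only if $\rho\ge 1+B$. The lower bound holds regardless of computation, whereas binary classification permits ratio 1. Minimizing the MMP hinge loss gives a ratio between $2B$ and $1+2B$, and we remove the factor of two using only planner calls. On sufficiently large layered graphs with $N$ edges, for $\rho$ a constant factor above 1 and below $1+B$, the minimax regret is $\Theta(B^2+(B/\rho)^2\ln N)$. In that range, a learner that inspects its training maps only through a planner needs $\Omega(N/\ln N)$ calls, however many demonstrations it has.

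## 1. Introduction

A person who demonstrates routes to a robot usually chooses the right road but is careless about the exact track along it. A good cost function then reproduces most of every demonstration and all of none. We would like to know how well a learner can compete with such a cost function.

Ratliff et al. (2006) introduced Maximum Margin Planning to learn costs from demonstrations. The method touches a map only through a planner, and its regret bound does not mention the size of the map. That bound assumes a perfect weight vector. For imperfect teachers, the authors remark that one obtains a competitive ratio inversely proportional to the margin, without giving a benchmark or a constant. We take as benchmark the loss of the loss-augmented plan, which reduces to the usual margin error in binary classification.

In classification, a ratio of this order is the price of using a convex loss (Ben-David et al., 2012), and a learner with unlimited computation achieves ratio 1 in any dimension. Planning is different. For every $n$, we construct a graph and an unknown weight vector of norm 100 that follows the teacher on 99 of the 100 steps of every example, even under loss augmentation. Any learner trained on $n$ examples follows the teacher on at most one step in expectation.

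We make three contributions. Throughout, features have norm at most 1, competitors have norm at most $B\ge1$, the loss is normalized Hamming loss, and learners may randomize. First, we prove that every ratio below $1+B$ forces a dependence on the size of the map, both in demonstrations and in planner calls (Section 3). Second, we attain ratio $1+B$ with no such dependence, about half the ratio of MMP when $B$ is large (Section 4.1). Third, we find the minimax regret on both sides of this threshold (Section 4.2).

The table summarizes the results for layered graphs with at most $N$ edges, where $N\ge C_\delta B$. Constants depend only on $\delta\in(0,1]$.

| | $\rho\ge(1+\delta)(1+B)$ | $1+\delta\le\rho\le\frac{1+B}{1+\delta}$ |
|---|---|---|
| Minimax regret, unlimited computation | $\Theta(B^2)$ | $\Theta(B^2+(B/\rho)^2\ln N)$ |
| Planner calls to train to excess loss $\delta/9$ | bounded independently of $N$ | $\Omega(N/\ln N)$ |

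For fixed $B$ and $\rho<1+B$, problems with two actions and horizon $H$ can require $\Omega(H)$ demonstrations and $2^{\Omega(H)}$ planner calls. Section 5 discusses earlier work and the sources of our techniques.

## 2. Preliminaries

A *planning problem* has a finite set of state-action pairs $e$, a matrix $F$ with columns $f(e)\in\mathbb R^d$ of Euclidean norm at most 1, and a finite set $\mathcal G$ of plans. A plan $\mu$ is a vector of state-action frequencies, normalized to sum to 1. An example is a problem together with a demonstration $y\in\mathcal G$. The loss of a plan is
$$\mathcal L(\mu)=\tfrac12\|\mu-y\|_1\in[0,1].$$

Our main case is a *path problem*. The state-action pairs are the edges of a directed multigraph with layers $0,\dots,H$, and each edge joins one layer to the next. A plan is a path $\mu=(\mu^1,\dots,\mu^H)$ from the start in layer 0 to the goal in layer $H$, with mass $1/H$ on each edge. Then $\mathcal L(\mu)$ is the fraction of steps $h$ with $\mu^h\ne y^h$. This loss is linear in $\mu$, as MMP requires.

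Dividing both reward and loss by $H$ leaves the margin unchanged. All paths have the same length, so a constant shift makes all costs positive for A\*.

### 2.1. Loss Functions

Write $M(w)=\max_{\mu\in\mathcal G}\,[w^TF\mu+\mathcal L(\mu)]$. Our benchmark $\mathcal L^+(w)$ is the largest loss of a plan attaining this maximum. It is zero exactly when $w$ satisfies the margin constraints of MMP without slack. The MMP hinge loss is $c(w)=M(w)-w^TFy$. For $\kappa\ge0$, define
$$\psi_\kappa(w)=M(w)-\max_{\mu\in\mathcal G}\,[w^TF\mu-\kappa\mathcal L(\mu)].$$
This family runs from the structured ramp loss $\psi_0$ to the hinge loss.

**Lemma 1. Comparison of losses.** *If $\mu^*$ maximizes $w^TF\mu$, then*
$$\mathcal L(\mu^*)\le\psi_0(w)\le\mathcal L^+(w),\qquad \psi_0(w)\le\psi_\kappa(w)\le(1+\kappa)\psi_0(w).$$
*Moreover $\psi_\kappa(w)\le c(w)$, with equality when $\kappa\ge2\|w\|$.*

*Proof.* The first chain follows from $w^TF\mu^*+\mathcal L(\mu^*)\le M(w)\le w^TF\mu^*+\mathcal L^+(w)$. The function $\psi_\kappa$ is nondecreasing in $\kappa$. Substituting $\mu^*$ in its second maximum gives $\psi_\kappa\le\psi_0+\kappa\mathcal L(\mu^*)$, and substituting $y$ gives $\psi_\kappa\le c$. Finally, $w^TF(\mu-y)\le2\|w\|\mathcal L(\mu)$, so $y$ attains that maximum when $\kappa\ge2\|w\|$. □

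Our lower bounds are against $\mathcal L^+$, and our algorithms compete with $\psi_\kappa$. The main results therefore hold equally with the ramp loss as benchmark.

### 2.2. Competitive Formulation

In round $t$, the learner sees a problem, chooses a plan $\sigma_t$, and then sees the demonstration. It has *ratio* $\rho\ge1$ and *regret* $R$ over $n$ rounds if
$$\mathbb E\sum_{t=1}^n\mathcal L_t(\sigma_t)\le\rho\sum_{t=1}^n\mathcal L_t^+(w)+R \tag{1}$$
for every sequence of examples fixed in advance and every $\|w\|\le B$.

We call $\rho$ *size-free* if (1) is attainable for every $n$ with a regret $R=o(n)$ that depends only on $n$, $\rho$ and $B$. We write $R^*(\rho,B,N)$ for the infimum of the regrets that one learner can guarantee for all $n$, on path problems with at most $N$ edges in any dimension.

In the batch setting, the training examples and a test example are drawn independently from one distribution. The learner's *excess loss* is its expected test loss minus $\rho\inf_{\|w\|\le B}\mathbb E\mathcal L^+(w)$. Stopping an online learner at a uniformly random round gives excess loss at most $R/n$.

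On path problems, MMP attains the size-free ratio $1+2B$. Subgradients of $c$ have norm at most 2, so the projected subgradient method has regret $2B\sqrt n$ against the hinge loss (Zinkevich, 2003). By Lemma 1, its planning loss is at most its hinge loss, and $c(w)\le(1+2B)\mathcal L^+(w)$.

The factor of two is real for the minimizer of the MMP objective with linear slack penalty. We adapt a one-feature example of Ben-David et al. (2012). Let $1/B<\gamma\le1$, and consider one-step problems with two edges.

- On a fraction $p$ of the examples, the teacher's edge has feature $-1$ and the other has feature $1$.
- On the rest, the teacher's edge has feature $\gamma$ and the other has feature $0$.

The average of $\mathcal L^+(B)$ is $p$, and the objective is
$$p(1+2w)_++(1-p)(1-\gamma w)_++\tfrac\lambda2w^2.$$
If $2p>(1-p)\gamma$, its derivative at 0 is positive for every $\lambda\ge0$. Every minimizer is then negative and has average loss $1-p$. The ratio $(1-p)/p$ can be arbitrarily close to $2B$.

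## 3. Lower Bounds

The idea is to place the reason for the teacher's choice of road on edges that the teacher never visits.

Choose integers $k,T\ge1$, $m\ge2$ and $1\le a<H$, and a real $\eta\in(0,1)$. Put $K=m^{T+1}$ and $\beta=B/\sqrt k$, and assume
$$H/a<1+(1-\eta)\beta. \tag{2}$$

**The graph.** There are $m$ *roads*, each a path of $H-a$ edges ending at the goal. The start is joined to the beginning of each road by $K+1$ *lanes* of $a$ edges, numbered $0,\dots,K$. Lanes and roads are otherwise disjoint. The graph is planar and has $m(aK+H)$ edges.

**The features.** Take unit vectors $\phi_{i,j}$ for $i\in[k]$ and $j\in[K]$. Vectors in different blocks $i$ are orthogonal, and distinct vectors in the same block have inner product at most $\eta$. Each block needs only $\lceil4\eta^{-2}\ln K\rceil$ dimensions. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates the condition with probability at most $K^{-2}$.

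**The examples.** Draw a secret $s\in[K]^k$ uniformly, once, and put $w_s=\beta\sum_i\phi_{i,s_i}$. Then $\|w_s\|=B$. Each example is generated as follows.

1. Draw a block $i\in[k]$ and a vector $z\in[m]^K$ uniformly and independently.
2. For each $j\in[K]$, put the feature $\phi_{i,j}$ on every edge of lane $j$ of road $z_j$. All other features are zero.
3. The teacher takes road $z_{s_i}$ through lane 0.

Under $w_s$, the path through lane $s_i$ of the teacher's road has loss-augmented value $(\beta+1)a/H$. Every other path has value at most $\eta\beta a/H+1$, which is smaller by (2). Hence on every example
$$\mathcal L^+(w_s)=a/H. \tag{3}$$
A path on any other road has loss 1, so it suffices to show that the learner usually picks the wrong road.

We use one elementary estimate. Let $V\subseteq[K]$ be nonempty, and let $p_r$ be the fraction of $j\in V$ with $z_j=r$. Each $p_r$ has mean $1/m$ and variance at most $1/(m|V|)$. Therefore
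$$\mathbb E\max_rp_r\le\frac1m+\mathbb E\Big(\sum_r(p_r-1/m)^2\Big)^{1/2}\le\frac1m+|V|^{-1/2}. \tag{4}$$

### 3.1. Limits in the Batch Setting

**Theorem 1. Demonstrations needed.** *Any learner trained on $n$ of these examples chooses the wrong road on a fresh example with probability at least*
$$1-\frac2m-\frac{n}{kT}.$$

*Proof.* Condition on the learner's coins, the training maps, and the block $i$ of the test example. All of these are independent of $s$.

Suppose $t$ training maps belong to block $i$. Partition $[K]$ by the roads that these maps assign to each index. There are at most $m^t$ cells. The demonstrations reveal the cell $V$ containing $s_i$, and given the demonstrations, $s_i$ is uniform on $V$. Also $\mathbb E[1/|V|]\le m^t/K$.

By (4) and Jensen's inequality, the learner chooses the right road with probability at most $1/m+(m^t/K)^{1/2}$. This is at most $2/m$ when $t\le T-1$. Since $\mathbb Et=n/k$, the event $t\ge T$ has probability at most $n/(kT)$. □

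### 3.2. Learning through a Planner

Theorem 1 allows the learner to read every map in full. MMP sees much less. A *planner call* on a training map, with any edge rewards, returns one path and the features along it.

We prove a bound for a more general kind of access. Take $k=1$. The learner knows the graph and sees every demonstrated path, whose features are zero. It also sees the entire test map. It may ask adaptively chosen yes/no *questions*, each about a single training map. A planner call has at most $2m(K+1)$ possible replies, so it can be simulated by $\lceil\log_2(2m(K+1))\rceil$ questions.

**Theorem 2. Questions needed.** *Let $k=1$. A learner that asks at most $q$ questions in total, with any number of training examples, chooses the wrong road with probability at least*
$$1-\frac2m-3m\sqrt{q/K}.$$

*Proof.* Condition on the learner's coins, the test map, and the demonstrated roads $r_1,\dots,r_n$. These are jointly independent of $s\in[K]$. The learner is now a decision tree of depth at most $q$ on the training vectors $z^1,\dots,z^n$. Let $\tau$ be the leaf it reaches.

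Let $Q$ be the uniform distribution on these vectors, and let $P_s$ be their distribution given the secret $s$. Then
$$\frac{dP_s}{dQ}=\prod_t(1+\xi_{t,s}),\qquad \xi_{t,s}=m\,\mathbf 1[z^t_s=r_t]-1.$$
Each question concerns one map, so under $Q$ the maps remain independent given any sequence of answers. With $b_{t,s}=\mathbb E_Q[\xi_{t,s}\mid\tau]$, it follows that
$$P_s(\tau)/Q(\tau)=\prod_t(1+b_{t,s}). \tag{5}$$

*The biases are small.* Under $Q$, the $\xi_{t,s}$ are independent and centered, and each lies in an interval of length $m$. Fix a leaf $\tau$ and real numbers $\lambda_{t,s}$. Jensen's inequality and Hoeffding's lemma give
$$Q(\tau)\exp\Big(\sum\lambda_{t,s}b_{t,s}\Big)\le\mathbb E_Q\exp\Big(\sum\lambda_{t,s}\xi_{t,s}\Big)\le\exp\Big(\frac{m^2}8\sum\lambda_{t,s}^2\Big).$$
Taking $\lambda_{t,s}=4b_{t,s}/m^2$ yields $\sum_{t,s}b_{t,s}^2\le\frac{m^2}2\ln(1/Q(\tau))$. The entropy of $\tau$ is at most $q\ln2$. Thus the numbers $\nu_s=\mathbb E_Q\sum_tb_{t,s}^2$ satisfy
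$$\sum_s\nu_s\le m^2q. \tag{6}$$

*Small biases do not accumulate.* Fix $s$, and put $X=\sum_tb_{t,s}$ and $Y=\sum_tb_{t,s}^2$. As answers arrive, the vector of conditional expectations of $(\xi_{t,s})_t$ is a $Q$-martingale starting at 0. Each answer changes at most one coordinate. The squared increment of the coordinate sum therefore equals the squared norm of the vector increment. Orthogonality of martingale increments gives $\mathbb E_QX^2=\mathbb E_QY=\nu_s$.

We claim that
$$\Big(1-\prod_t(1+b_{t,s})\Big)_+\le|X|+4Y.$$
If $Y>1/4$, this holds because the left side is at most 1. Otherwise every $|b_{t,s}|\le1/2$. The inequality $\ln(1+b)\ge b-b^2$ then shows that the product is at least $e^{X-Y}\ge1+X-Y$, which proves the claim.

By (5), the total variation distance between the laws of $\tau$ under $P_s$ and $Q$ is at most
$$\min\{1,\sqrt{\nu_s}+4\nu_s\}\le3\sqrt{\nu_s}.$$
By (6) and concavity, its average over $s$ is at most $3m\sqrt{q/K}$.

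Under $Q$, the chosen road does not depend on $s$. Averaging over $s$ and the test map, (4) bounds the probability that it is correct by $1/m+K^{-1/2}\le2/m$. Adding the total variation distance completes the proof. □

### 3.3. Consequences below the Threshold

**Theorem 3. The cost of any ratio below $1+B$.** *For each $\delta\in(0,1]$ there is a constant $C_\delta$ such that the following holds. Let $1\le\rho\le(1+B)/(1+\delta)$ and $N\ge C_\delta B$, and consider path problems with at most $N$ edges.*

*(a) A learner with excess loss at most $\delta/9$ on every distribution needs $\Omega_\delta((B/\rho)^2\ln N)$ demonstrations.*

*(b) If such a learner sees training features only along demonstrations and through planner calls, it needs $\Omega_\delta(N/\ln N)$ calls.*

*(c) Every online learner has regret $\Omega_\delta(\min\{n,(B/\rho)^2\ln N\})$ over $n$ rounds.*

*Proof.* Put $\rho'=(1+\delta)\rho$ and
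$$k=\Big\lfloor\frac{B^2}{(\rho'-1)^2}\Big\rfloor,\quad a=\lceil2/\delta\rceil,\quad H=\lceil a\rho'\rceil-1,\quad m=\lceil18/\delta\rceil.$$
Then $k\ge\max\{1,B^2/(8\rho^2)\}$ and $H/a<\rho'\le1+B/\sqrt k$. So (2) holds for small $\eta$, and it also holds with $k$ replaced by 1. Moreover $H\ge a\rho'-1\ge a\rho(1+\delta/2)$, which gives $H>a$ and $\rho a/H\le1-\delta/3$.

Set $C_\delta=2am^3$, and let $T$ be the largest integer with $am^{T+2}\le N/2$. Then $T\ge1$, $T=\Omega_\delta(\ln N)$ and $K=\Omega_\delta(N)$. Since $mH\le2maB\le N/2$, the graph has at most $N$ edges.

By (3) and Theorem 1, the excess loss averaged over secrets is at least
$$\frac{2\delta}9-\frac n{kT}. \tag{7}$$
This proves (a). With $k=1$, Theorem 2 gives the bound $2\delta/9-3m\sqrt{q/K}$. So $q=\Omega_\delta(N)$, and since a planner call costs $O(\ln N)$ questions, (b) follows.

For (c), present $\min\{n,\lfloor\delta kT/9\rfloor+1\}$ of these examples, followed by problems with a single path. By the calculation giving (7), each of the initial rounds contributes at least $\delta/9$ to the expected regret against $w_s$. The remaining rounds contribute zero. Some fixed secret and sequence attain at least the average. □

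### 3.4. Modifications for Two Actions and Smoothed Losses

The large number of actions at the start is inessential.

**Corollary 1. Dependence on the horizon.** *Fix $B$, $\rho$ and $\delta$ as in Theorem 3. For arbitrarily large $H$, attaining excess loss $\delta/9$ on path problems with horizon $H$, at most two actions per state and $O(H)$ features requires $\Omega(H)$ demonstrations. With the access of Theorem 3(b), it requires $2^{\Omega(H)}$ planner calls.*

*Proof.* Reach the lanes through a featureless binary tree of depth $D=\lceil\log_2(m(K+1))\rceil$, and shorten the roads by $D$ edges. The secret path now has loss between $a/H$ and $(a+D)/H$, so it remains the unique loss-augmented optimum. A wrong road has loss at least $1-D/H$. Theorems 1 and 2 are unchanged, and the bounds on excess loss fall by at most $(1+\rho)D/H$.

Keep $k,m,\eta$ as in the preceding proof, and multiply $a$ and $H$ by a common large integer. Take the largest $T$ with $(1+\rho)D/H\le\delta/18$. Then $a+D<H$, $T=\Theta(H)$, $K=2^{\Theta(H)}$ and $d=O(H)$. Excess loss $\delta/9$ forces $n\ge\delta kT/18$ in the first model and $3m\sqrt{q/K}\ge\delta/18$ in the second. □

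Ratliff et al. (2006) also smooth the loss to forgive paths near the demonstration. Such losses can admit no size-free ratio at all. Let $B>1$ and $k=1$, and choose $1<H/a<(1-\eta)B$. Charge nothing for any lane of the teacher's road. The secret path is still the unique loss-augmented optimum, so now $\mathcal L^+(w_s)=0$. Theorem 1 still makes the learner's loss arbitrarily close to 1 for any prescribed number of rounds.

## 4. Matching Algorithms

A competitor can leave the teacher's path for two reasons: an unvisited edge may have reward as high as $B$, and a visited edge may have reward as low as $-B$. MMP pays for both. Section 3 shows that the first cannot be learned at a size-free rate. The second can, because the learner can sample the teacher's edges.

### 4.1. Reaching the Threshold with Planner Calls

We use the exponential weights algorithm Hedge. On any fixed table of losses in $[0,1]$, with $n$ rounds and $P$ experts, its expected loss exceeds that of the best expert by at most $\sqrt{(n/2)\ln P}$ (Cesa-Bianchi & Lugosi, 2006).

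Fix an integer $J\ge1$ and put $\epsilon=B/\sqrt J$. A *schedule* is a word in $\{0,1,2\}^n$ with at most $J$ nonzero letters. There are at most $(2n+1)^J$ schedules. Each defines an expert that repairs the demonstration with one weight vector and imitates the repaired path with another.

> **Algorithm 1. Planning from repaired demonstrations**
>
> Each expert starts with $u=v=0$. In round $t$:
>
> 1. Each expert proposes $\sigma\in\arg\max_\mu v^TF\mu$. Play the proposal selected by Hedge.
> 2. Observe $y$, and draw one state-action pair $e$ from the distribution $y$.
> 3. Each expert computes $\tilde y\in\arg\max_\mu[u^TF\mu-2\epsilon\mathcal L(\mu)]$ and sets $v\leftarrow v+F(\tilde y-\sigma)$.
> 4. Let $g=F(y-\tilde y)/\|y-\tilde y\|_1$, or $g=0$ if $\tilde y=y$. If letter $t$ of the expert's schedule is 1, set $u\leftarrow u-\epsilon f(e)$. If it is 2, set $u\leftarrow u+\epsilon g$.

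On path problems, both maximizations are ordinary planner calls. The algorithm makes at most $2(2n+1)^J$ calls per round, whatever the size of the map.

**Theorem 4. A size-free guarantee.** *Let $\kappa=(1+3/\sqrt J)B$. On arbitrary planning problems, for every $\|w\|\le B$, Algorithm 1 satisfies*
$$\mathbb E\sum_t\mathcal L_t(\sigma_t)\le\sum_t\psi_{\kappa,t}(w)+2B\sqrt n+2BJ+\sqrt{\tfrac12nJ\ln(2n+1)}.$$

*Proof.* We select a schedule using $w$ and the draws. Write $x=w-u$. Choose letter 2 if $x^Tg>\epsilon$. Otherwise choose letter 1 if $-x^Tf(e)>\epsilon$, and letter 0 if not. Each nonzero letter reduces $\|x\|^2$ by more than $\epsilon^2$. So there are at most $J$ of them, and $\|x\|\le B$ throughout.

Consider one round of this expert, and let $\mu$ maximize $w^TF\mu-\kappa\mathcal L(\mu)$. Since $\mathcal L(\sigma)\le M(w)-w^TF\sigma$,
$$\mathcal L(\sigma)\le\psi_\kappa(w)+\big[w^TF(\mu-\tilde y)-\kappa\mathcal L(\mu)\big]+w^TF(\tilde y-\sigma). \tag{8}$$

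If $x^Tg>\epsilon$, we bound the bracket by $2B$. Otherwise, let $p$ be the mass that $y$ gives to pairs with $-x^Tf(e)>\epsilon$. This is the conditional probability of letter 1. We have
$$\begin{aligned}
u^TF(\mu-\tilde y)&\le2\epsilon\,(\mathcal L(\mu)-\mathcal L(\tilde y)),\\
x^TF(y-\tilde y)&\le2\epsilon\,\mathcal L(\tilde y),\\
x^TF(\mu-y)&\le(B+\epsilon)\mathcal L(\mu)+Bp.
\end{aligned}$$
The first line is the optimality of $\tilde y$, and the second is $x^Tg\le\epsilon$. For the third, the vectors $(\mu-y)_+$ and $(y-\mu)_+$ both have mass $\mathcal L(\mu)$. The former contributes at most $B\mathcal L(\mu)$. The latter is dominated by $y$, so it contributes at most $\epsilon\mathcal L(\mu)+Bp$.

Since $\kappa=B+3\epsilon$, adding the three lines bounds the bracket by $Bp$. The expected sum of the brackets over all rounds is therefore at most $2BJ$.

Finally, $v^TF(\tilde y-\sigma)\le0$, so $\|v\|^2$ grows by at most 4 per round. The last terms of (8) sum to $w^Tv_{n+1}\le2B\sqrt n$. Applying the Hedge bound conditionally on the draws completes the proof. □

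**Corollary 2. The exact threshold.** *Let $B\ge1$. A ratio $\rho$ is size-free if and only if $\rho\ge1+B$. This holds both for path problems and for general planning problems.*

*Proof.* Take $J=\lceil\sqrt n\rceil$. By Lemma 1, $\psi_\kappa(w)\le(1+B)\mathcal L^+(w)+3Bn^{-1/4}$. Theorem 4 then gives ratio $1+B$ with regret $O(n^{3/4}(B+\sqrt{\ln 2n}))$. For $\rho<1+B$, Theorem 3(c) with $N$ sufficiently large gives regret linear in $n$. □

For fixed $\rho>1+B$, a constant $J$ suffices, and the number of planner calls is polynomial in $n$. In the batch setting with $\rho\ge1+B$, any fixed positive excess loss is reached with numbers of demonstrations and calls independent of $N$, $H$ and $d$.

### 4.2. Optimal Regret on Both Sides of the Threshold

We now match Theorem 3(c) and remove the dependence on $n$. When the learner makes few errors, a uniformly sampled step of the demonstration is rarely informative. On path problems, we can restrict attention to steps near the errors.

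For a path $\sigma$, let $S(\sigma)$ be the union of all intervals of steps on at least half of which $\sigma$ differs from $y$. Then
$$\mathcal L(\sigma)\le|S(\sigma)|/H\le4\mathcal L(\sigma). \tag{9}$$
The lower bound holds because each error is itself such an interval. For the upper bound, take a minimal subfamily with the same union. No step lies in three of its intervals, and each interval has length at most twice its number of errors.

For each step $h$, define
$$g_1^h=f(y^h)-f(\sigma^h),\qquad g_2^h=-f(\sigma^h).$$

**Lemma 2. Localization.** *In a path problem, let $\sigma$ maximize $v^TF\sigma$, and put $x=w-v$. Suppose $x^Tf(e)\le\kappa$ for every edge, where $\kappa\ge0$. With $G^h=\max\{0,x^Tg_1^h,x^Tg_2^h\}$,*
$$\mathcal L(\sigma)\le\psi_\kappa(w)+\frac1H\sum_{h\in S(\sigma)}G^h.$$

*Proof.* Let $\mu$ maximize $w^TF\mu-\kappa\mathcal L(\mu)$. Cut the steps into intervals at the vertices shared by $\mu$ and $\sigma$. Let $U$ be the union of the intervals on which $\sigma$ makes strictly more errors than $\mu$.

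On such an interval the two paths share no edge, so at every step at least one of them errs. Hence $\sigma$ errs on more than half of the interval, and $U\subseteq S(\sigma)$.

Let $\sigma'$ follow $\sigma$ on $U$ and $\mu$ elsewhere. Let $\mu'$ follow $\mu$ on $U$ and $\sigma$ elsewhere. Both are paths, $\mathcal L(\sigma)\le\mathcal L(\sigma')$, and $\mu-\sigma'=\mu'-\sigma$. Since $v^TF(\mu'-\sigma)\le0$,
$$\begin{aligned}
\mathcal L(\sigma)&\le M(w)-w^TF\sigma'\\
&=M(w)-w^TF\mu+w^TF(\mu'-\sigma)\\
&\le M(w)-w^TF\mu+\frac1H\sum_{h\in U}x^T\big(f(\mu^h)-f(\sigma^h)\big).
\end{aligned}$$
A summand is at most $G^h$ if $\mu^h=y^h$, and at most $\kappa+G^h$ otherwise. The terms $\kappa$ contribute at most $\kappa\mathcal L(\mu)$, and $M(w)-w^TF\mu+\kappa\mathcal L(\mu)=\psi_\kappa(w)$. □

The next algorithm keeps a weighted population of vectors. It is not computationally efficient.

> **Algorithm 2. Branching near errors**
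>
> The parameters are $\kappa>0$ and $0<\epsilon\le1/40$. Start with one member $v=0$ of mass 1. In each round:
>
> 1. Each member proposes $\sigma\in\arg\max_\mu v^TF\mu$. Play the proposal of a member drawn in proportion to its mass.
> 2. Observe $y$, and multiply each member's mass by $e^{-\epsilon\mathcal L(\sigma)}$.
> 3. Draw $h$ uniformly from $[H]$. Each member with $h\in S(\sigma)$ *splits* into the following members, which receive the stated fractions of its mass:
>    - $v$ itself, with fraction $e^{-\epsilon^2}$;
>    - the *short steps* $v+\epsilon g_1^h$ and $v+\epsilon g_2^h$, each with fraction $\epsilon^2/4$;
>    - a *long step* $v+\kappa f(e)$ for every edge $e$, each with fraction $\epsilon^2/(4N)$.

**Theorem 5. Regret independent of the number of rounds.** *Let $\delta\in(0,1]$, $\epsilon=\delta/40$ and $k=\lceil B^2/\kappa^2\rceil-1$. On path problems with at most $N$ edges, for all $n$ and $\|w\|\le B$, Algorithm 2 satisfies*
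$$\mathbb E\sum_t\mathcal L_t(\sigma_t)\le(1+\delta)\sum_t\psi_{\kappa,t}(w)+O_\delta\big(B^2+k\ln 2N\big).$$

*Proof.* We follow one line of descent, chosen with knowledge of $w$. Let $x=w-v$ for its current member. Call a round *exceptional* if some edge has $x^Tf(e)>\kappa$. When the member splits, continue as follows.

- In an exceptional round, take the long step along such an edge. This reduces $\|x\|^2$ by more than $\kappa^2$.
- In any other round, if $G^h>4\epsilon$, take a short step attaining $G^h$. This reduces $\|x\|^2$ by at least $2\epsilon G^h-4\epsilon^2\ge\epsilon G^h$.
- Otherwise, keep $v$.

Initially $\|x\|^2\le B^2$. The line therefore takes at most $k$ long steps and at most $B^2/(4\epsilon^2)$ short steps. The values $G^h$ at its short steps sum to at most $B^2/\epsilon$.

*Loss of the line.* Let $\ell_t$ be its loss in round $t$, and let $\Lambda=\mathbb E\sum_t\ell_t$. By (9), its conditional probability of splitting lies between $\ell_t$ and $4\ell_t$.

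In an exceptional round, $\ell_t$ is thus at most the conditional probability of a long step. In any other round, Lemma 2 and (9) give
$$\ell_t\le\psi_{\kappa,t}(w)+16\epsilon\ell_t+\mathbb E_h\big[G^h\,\mathbf 1\{\text{a short step is taken}\}\big].$$
Summing over rounds and using $\psi_\kappa\ge0$,
$$(1-16\epsilon)\Lambda\le\sum_t\psi_{\kappa,t}(w)+k+B^2/\epsilon. \tag{10}$$

*Loss of the learner.* Splitting does not increase the total mass, because $e^{-\epsilon^2}+3\epsilon^2/4\le1$. Let $\bar\ell_t$ be the mass-weighted average loss in round $t$, which is the learner's conditional expected loss. By convexity, step 2 multiplies the total mass by at most
$$1-(1-e^{-\epsilon})\bar\ell_t\le\exp\big(-\epsilon\bar\ell_t/(1+\epsilon)\big).$$
The final total mass is at least the mass of our line, which splits at most $4\Lambda$ times in expectation. Taking logarithms and expectations,
$$\frac{\epsilon}{1+\epsilon}\,\mathbb E\sum_t\bar\ell_t\le\epsilon\Lambda+4\epsilon^2\Lambda+\frac{B^2}{4\epsilon^2}\ln\frac4{\epsilon^2}+k\ln\frac{4N}{\epsilon^2}.$$
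Now substitute (10). The coefficient of $\sum_t\psi_{\kappa,t}(w)$ is $(1+\epsilon)(1+4\epsilon)/(1-16\epsilon)$, which is at most $1+40\epsilon=1+\delta$. □

**Corollary 3. Minimax regret.** *Let $\delta\in(0,1]$, $B\ge1$ and $N\ge C_\delta B$. Then*
$$R^*(\rho,B,N)=\begin{cases}\Theta_\delta(B^2)&\text{if }\rho\ge(1+\delta)(1+B),\\[3pt]\Theta_\delta\big(B^2+(B/\rho)^2\ln N\big)&\text{if }1+\delta\le\rho\le(1+B)/(1+\delta).\end{cases}$$

*Proof.* For the first upper bound, apply Theorem 5 and Lemma 1 with $\kappa=B$, so that $k=0$. For the second, apply them with $\delta/3$ in place of $\delta$ and $1+\kappa=\rho/(1+\delta/3)$. Then
$$\kappa\ge\frac{\rho}{1+\delta/3}-\frac\rho{1+\delta}\ge\frac{\delta\rho}4,$$
so $k=O_\delta((B/\rho)^2)$.

The logarithmic lower bound is Theorem 3(c). For the lower bound $\Omega(B^2)$, present $\lfloor B^2\rfloor$ one-step problems. In round $t$, the two edges carry the $t$-th basis vector and its negative, and the teacher tosses a fair coin. The vector of the teacher's signs has norm at most $B$ and has $\mathcal L_t^+=0$ in every round. The learner's expected loss is $1/2$ per round. □

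### 4.3. The Role of Partial Credit

The threshold arises because a competitor earns credit for matching most of a path. Suppose instead that we charge it 1 whenever $\mathcal L_t^+(w)>0$, and charge the learner 1 for any deviation. Then ratio 1 is size-free.

To see this, run a perceptron with update $v\leftarrow v+F(y-\sigma)/\mathcal L(\sigma)$, applied only when it errs and $\mathcal L^+_t(w)=0$. Each update increases $w^Tv$ by at least 1 and $\|v\|^2$ by at most 4, so there are at most $4B^2$ updates. Hedge over all sets of at most $4B^2$ update times then has regret at most $B\sqrt{2n\ln(n+1)}$.

## 5. Related and Future Work

Two lines of work are closest to ours. The first concerns approximation ratios for halfspaces with a margin. Ben-David et al. (2012), and concurrently Long and Servedio (2011), show that minimizing a convex loss incurs a ratio proportional to the inverse margin. The hinge bound $1+B$ of Ben-David et al. corresponds to our $1+2B$, since differences of our features can have norm 2. Those lower bounds restrict the algorithm. Indeed, Diakonikolas et al. (2019) obtain any constant ratio above 1 with dimension-free sample size. For larger ratios they guess $\tilde O((B/\rho)^2)$ corrections, an idea that our algorithms share. Our lower bound applies to every learner, and shows that in planning $(B/\rho)^2\ln N$ is a statistical cost.

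The second line concerns margin bounds for structured prediction. The bounds of Taskar et al. (2003), McAllester (2007) and Cortes et al. (2016) depend on the size of the output structure. Mustafa et al. (2021) obtain logarithmic dependence on the number of labels, and remove it in expectation for convex losses. Sakaue et al. (2024) obtain finite online regret against convex surrogates. Bello et al. (2019) prove minimax lower bounds in terms of a combinatorial dimension. We know of no earlier result that determines which multiples of a structured margin loss can be matched without dependence on size.

Several ingredients are borrowed.

- The structured ramp loss is due to Do et al. (2008), and losses of the form $\psi_\kappa$ appear in machine translation (Gimpel & Smith, 2012).
- Silver et al. (2010) replan noisy demonstrations before learning from them.
- Experts indexed by update times follow Ben-David et al. (2009), as does the argument of Section 4.3. Our long steps follow the perceptron covering argument of Zhang (2002).
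- Theorem 2 treats a version of the hide-and-seek problem of Shamir (2014). Its use of the product structure of transcripts is standard in communication complexity (see Braverman et al., 2016), and (6) is a form of the level-one inequality.
- The proof of (9) is the covering argument for the one-dimensional Hardy–Littlewood maximal inequality.

Some questions remain open. We have not found the best regret at exactly $\rho=1+B$. Our algorithms randomize, and the threshold for deterministic learners is only located between $1+B$ and $1+2B$. Finally, it would be useful to approach $1+B$ with a constant number of planner calls per round.
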